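\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\T}{\textsf{T}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Which Sensors Can Dynamic Watermarking Secure\\ When the Noise Covariance Varies?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic watermarking detects sensor attacks on cyberphysical systems, and its basic guarantee is that an undetected attack has zero power. Recent tests tolerate a measurement noise covariance that is unknown and slowly-varying, but they come without this guarantee. We determine when it can be recovered, for stable right-invertible linear systems with Gaussian noise, asymptotic tests, and arbitrary causal attackers who know the covariance at each time. If the defender knows only a compact convex set containing the covariance, then all sensors can be secured exactly when no two members of the set are comparable in the semidefinite order. If the defender also knows the long-run average covariance, then the answer depends on the graph joining sensors whose cross-covariance can vary. One test secures every sensor outside the 3-core of this graph, however fast the covariance changes. If the variances and the entries on the graph can vary freely near their average, then no test secures any sensor inside the 3-core, however small the positive rate of change $\xi$. In that case the best guarantee on attack power is of order $\xi^2$, up to a logarithmic factor. In particular, three freely correlated sensors can be secured and four cannot.
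\end{abstract}

\section{INTRODUCTION}

Cyberphysical systems (CPS) act on measurements that an attacker may be able to rewrite. Dynamic watermarking defends them by adding a private random signal to the control input and checking the measurements for its effect \cite{mo2009,sk2017}. For several classes of linear systems, Satchidanandan and Kumar proved that any attack passing such checks has zero average power \cite{sk2017}. Later work treated general linear time-invariant (LTI) and time-varying systems under a parametric family of replay attacks \cite{hespanhol2017,porter2019}.

These guarantees require the defender to know the noise covariance at every time, although the accuracy of a real sensor changes with its environment. Olfat et al.\ \cite{olfat2020} therefore designed tests for a covariance that lies in a known polytope and is either fixed or slowly-varying. They analyzed the tests in the absence of attack and demonstrated detection by simulation. For uncertain models, Du et al.\ \cite{du2023} bounded the power of attacks that pass particular variance tests. To our knowledge, it has remained open when \emph{any} test can retain the zero-power guarantee under an unobserved time-varying covariance.

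We study this question for stable, right-invertible LTI systems with Gaussian noise. The attacker is causal but otherwise arbitrary, and it knows the covariances. The defender knows that they lie in a compact convex set $\Omega$, change by at most $\xi$ per step, and have long-run average in a set $\Gamma\subseteq\Omega$. Call a set \emph{unordered} if it has no two distinct members with $\Sigma\preceq\Sigma'$. We give one asymptotic test, which depends on the uncertainty only through $\Gamma$, and prove the following.
\begin{enumerate}
\item Under a stabilizing LTI controller, an attack that passes leaves the long-run state covariance equal to that of an unattacked system with noise covariance in $\Gamma$ (Theorem~\ref{thm:cost}).
\item If $\Gamma=\Omega$, then zero attack power can be guaranteed if and only if $\Omega$ is unordered. Slow variation is not needed (Theorem~\ref{thm:set}).
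\item Let $\Gamma$ be unordered, for instance a single matrix, and join two sensors when their cross-covariance can vary. The test secures every sensor outside the 3-core of this graph. If $\xi>0$ and the variances and edge entries can vary freely near a point of $\Gamma$, then no test secures any sensor inside the 3-core (Theorem~\ref{thm:core}).
\item In that last case, with a nonempty 3-core and $\xi\le1/2$, the best guarantee on attack power lies between constant multiples of $\xi^2$ and $\xi^2\log^{m-1}(1/\xi)$, where $m$ is the number of sensors (Theorem~\ref{thm:rate}).
\end{enumerate}

\subsection{Admissibility}

The threshold in the third result comes from statistical decision theory. A Gaussian observation is an admissible estimator of its mean in dimensions one and two, but not in higher dimensions \cite{stein1956,james1961}. Admissibility can be proved by approximating a flat prior \cite{blyth1951}, and Brown showed that the critical dimension is that of recurrence for a diffusion \cite{brown1971}. He also showed that an estimator can be admissible given each value of an ancillary variable and yet be inadmissible when that variable is averaged out \cite{brown1990}.

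\subsection{Relevance of Admissibility to Watermarking}

A reported measurement is an estimator of the true output, and a watermark can force its error distribution to be the same for all values of that output. For a fixed covariance, such an estimator can only add independent noise, as in the classical comparison of translation experiments \cite{boll1955}. A varying covariance is an ancillary variable that the attacker sees and the defender must average over, which is the setting of Brown's paradox. We show that the relevant dimension for a sensor is the number of its neighbors that have not already been secured.

Our defense adapts the method of \cite{blyth1951,brown1971}, and our attack starts from a James--Stein vector field. The main difficulty is that an attacker needs more than a risk inequality. It must reproduce the entire error distribution, for every value of the true output, with covariances confined to an arbitrarily small set. The construction is related to the known nonidentifiability of multivariate Gaussian covariance mixtures \cite{letac2018}.

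\subsection{Outline}

Sect.~\ref{sec:prelim} gives the system and attack models. Sect.~\ref{sec:main} presents the test and proves the four theorems. Sect.~\ref{sec:examples} gives examples, including one showing that second-moment tests are not enough.

\section{Preliminaries}
\label{sec:prelim}

We write $\avg$ for $\frac1N\sum_{n=0}^{N-1}$, and limits of averages are taken as $N\to\infty$. Matrices carry the Frobenius norm and inner product. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants, and $c>0$ is a constant that may change between occurrences. Constants never depend on $\xi$, the covariance path, or the attack.

\subsection{LTI System Model}

The system has $m$ outputs and satisfies
\begin{equation}
\begin{aligned}
x_{n+1}&=Ax_n+Bu_n+w_n,\\
y_n&=Cx_n+z_n+v_n,\\
u_n&=g_n(y_0,\dots,y_n)+e_n.
\end{aligned}
\end{equation}
Here $g_n$ is a public measurable control law and $v_n$ is the attack. The watermark $e_n\sim\mathcal N(0,\Sigma_E)$, process noise $w_n\sim\mathcal N(0,\Sigma_W)$, and measurement noise $z_n\sim\mathcal N(0,\Sigma_n)$ are independent of each other and over time. The matrices $A,B,C$, $\Sigma_E\succ0$, and $\Sigma_W\succeq0$ are known.

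\emph{Throughout, $A$ is Schur stable and the system is right-invertible}, meaning that $G(\lambda)=C(\lambda I-A)^{-1}B$ has rank $m$ for all but finitely many $\lambda$. The system starts in steady state, with $u_n=e_n$ for $n<0$.

Let $\Omega$ be a compact convex set of positive definite matrices, let $\Gamma\subseteq\Omega$ be closed and nonempty, and let $\xi\in[0,\infty]$. A deterministic path $(\Sigma_n)$ is \emph{feasible} if
\begin{equation}
\Sigma_n\in\Omega,\quad\|\Sigma_{n+1}-\Sigma_n\|\le\xi,\quad\mathrm{dist}(\avg\Sigma_n,\Gamma)\to0.
\end{equation}
The uncertainty model of \cite{olfat2020} is the case where $\Gamma=\Omega$ is a polytope.

The graph $\Gc$ on $\{1,\dots,m\}$ has an edge $i\sim l$, for $i\ne l$, when $\Sigma_{il}$ is not constant on $\Omega$. Its \emph{3-core} is what remains after repeatedly deleting vertices of degree at most two \cite{seidman1983}. Let $\Lc(\Gc)$ be the space of symmetric matrices supported on the diagonal and the edges. The uncertainty is \emph{full} if there are $\Sigma^\circ\in\Gamma$ and $\xi_0>0$ such that $\Sigma^\circ+\Delta\in\Omega$ for all $\Delta\in\Lc(\Gc)$ with $\|\Delta\|\le\xi_0$.

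\subsection{Attack Model}

The attacker knows the model and the whole path $(\Sigma_n)$. It chooses $v_n$ as any measurable function of the true measurements $Cx_l+z_l$, $0\le l\le n$, and an independent random seed $\vartheta$. As in \cite{sk2017}, it does not observe $e$, $w$, or $z$ separately. Some such restriction is needed, since an attacker who saw $z_n$ could replace it by a fresh copy.

Define the stationary responses
\begin{equation}
b_n=\sum_{j\ge1}CA^{j-1}Be_{n-j},\quad d_n=\sum_{j\ge1}CA^{j-1}w_{n-j},
\end{equation}
and put
\begin{equation}
s_n=b_n+d_n,\quad a_n=s_n+z_n,\quad\zeta_n=z_n+v_n.
\end{equation}
The difference $Cx_n-s_n$ is a known function of earlier reports. By induction, an attack is therefore the same thing as a choice of $v_n$ as a function of $(a_0,\dots,a_n,\vartheta)$.

\subsection{Dynamic Watermarking Guarantees}

A \emph{test} is a measurable condition on the record $(e,y)$ that the unattacked system passes almost surely on every feasible path. It \emph{secures sensor $i$} if, for every feasible path and every attack, $\avg v_{n,i}^2\to0$ almost surely on the event that the test is passed. It \emph{guarantees power $P$} if $\limsup\avg|v_n|^2\le P$ in the same sense. Let $P^*(\xi)$ be the infimum of the powers guaranteed by tests.

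\section{Watermarking with Unobserved Covariance}
\label{sec:main}

We first give the test and reduce its analysis to a static estimation problem. We then consider the different kinds of knowledge that the defender may have.

\subsection{The Test and Its Static Limit}

The defender can compute the residual
\begin{equation}
\textstyle r_n=y_n-\sum_{j\ge1}CA^{j-1}Bu_{n-j}=d_n+\zeta_n.
\end{equation}
With $R_j=\E d_0^{}d_j^\T$, our test consists of the conditions
\begin{align}
&\avg e^{\im t^\T(r_n,r_{n+1})}\big(e^{\im\ell_n}-\E e^{\im\ell_0}\big)\to0,\tag{T1}\\
&\mathrm{dist}\big(\avg r_n^{}r_n^\T-R_0,\Gamma\big)\to0,\tag{T2}\\
&\avg r_n^{}r_{n+j}^\T\to R_j\quad\text{for all }j\ge1.\tag{T3}
\end{align}
Condition (T1) is imposed for all $t\in\mathbb Q^{2m}$ and all finite sums $\ell_n=\sum_{j\in\mathbb Z}\lambda_j^\T e_{n+j}$ with rational $\lambda_j$. It asks that the residuals be empirically independent of the watermark, where earlier tests ask that they be uncorrelated with it.

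Let $\Hc$ be the closed real span in $L^2$ of all coordinates of $e$ and $w$. Let $\Hc_e,\Hc_w,\Hc_s$ be the closed subspaces spanned by the two-sided sequences $e,w,s$. For $\ell\in\Hc$, write $\ell_n$ for its shift by $n$ steps. The ergodic theorem gives, almost surely,
\begin{equation}
\label{eq:approx}
\lim\avg|e^{\im\ell_n}-e^{\im\ell'_n}|\le\|\ell-\ell'\|_{L^2}.
\end{equation}

\begin{lemma}
\label{lem:lln}
Let $\Pi$ be the orthogonal projection onto $\Hc'$, which is one of $\{0\},\Hc_w,\Hc_s$. Let $c_n$ be uniformly bounded functions of $z$, $\vartheta$, and the variables in $\Hc'$. For each $\ell\in\Hc$, almost surely,
\[
\avg c_n\big(e^{\im\ell_n}-k_\ell e^{\im(\Pi\ell)_n}\big)\to0,\quad k_\ell=\E e^{\im(\ell-\Pi\ell)}>0.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:approx}) we may assume that $\ell$ is a finite sum. Put $\ell'=\ell-\Pi\ell$. Since $I-\Pi$ is a contraction commuting with the shift, $(\ell'_n)$ has a bounded spectral density. Its autocovariances $\rho_j$ are thus square summable. This sequence is independent of the weights $c_ne^{\im(\Pi\ell)_n}$, and
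\[
|\mathrm{Cov}(e^{\im\ell'_0},e^{\im\ell'_j})|=e^{-\rho_0}|e^{\rho_j}-1|\le|\rho_j|.
\]
The average in question therefore has second moment $O(N^{-1/2})$. It tends to zero almost surely along $N=j^4$, and then along all $N$ because its terms are bounded.
\end{proof}

Taking $\Hc'=\Hc_w$ shows that the unattacked system passes (T1). It passes (T2) and (T3) by the ergodic theorem for $d$ and the martingale strong law for the terms containing $z$. So (T1)--(T3) is a test.

The static problem is as follows. Let $\pi$ be a distribution on a compact set of positive definite $k\times k$ matrices, and let $\kappa(dv\,|\,a,\Sigma)$ be a Markov kernel. For $s\in\R^k$, let $\mathbb P_s$ be the law under which
\[
\Sigma\sim\pi,\quad z\sim\mathcal N(0,\Sigma),\quad a=s+z,\quad v\sim\kappa(\cdot\,|\,a,\Sigma).
\]
Write $y=a+v$ and $\zeta=z+v$, and let $F_\pi$ be the law of $z$. We call $\kappa$ \emph{concealed} if $\zeta$ has the same law $F$ for Lebesgue-almost every $s$, and $\Sigma_F=\int\zeta\zeta^\T dF$ is finite. Let $\M=ds\,\mathbb P_s$ be the joint measure under a flat prior, and write $\M[\cdot]$ for its integral.

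\begin{lemma}
\label{lem:flat}
Under $\M$, the pair $(a,\Sigma)$ has distribution $da\,\pi(d\Sigma)$, and $z\sim\mathcal N(0,\Sigma)$ given $(a,\Sigma,v)$. If $\kappa$ is concealed, then $(y,\zeta)$ has distribution $dy\,F(d\zeta)$. Writing $\E^y$ for conditional expectation under $\M$ given $y$, we then have
\begin{equation}
\label{eq:second}
\E^y[vv^\T+\Sigma]=\Sigma_F\quad\text{for almost every }y.
\end{equation}
Moreover $\Sigma_F\succeq\E_\pi\Sigma$, and equality implies $F=F_\pi$.
\end{lemma}

\begin{proof}
For the first claim, substitute $a=s+z$ at fixed $(\Sigma,z)$. For the second, note that $(s,\zeta)$ has distribution $ds\,F(d\zeta)$, and substitute $y=s+\zeta$. Computing $\E^y[\zeta\zeta^\T]$ from each claim gives (\ref{eq:second}).

Let $\mathcal Q$ be a cube of side $R$. Restrict $R^{-k}\M$ to $\{y\in\mathcal Q\}$ and to $\{a\in\mathcal Q\}$, obtaining probability measures $\nu$ and $\nu'$. Since $\E^y|v|^2\le\tr\Sigma_F$, Chebyshev's inequality gives $\nu(a\notin\mathcal Q)\to0$ as $R\to\infty$. Thus $\nu-\nu'\to0$ in total variation. Under $\nu'$ we have $\Sigma\sim\pi$ and $z\sim F_\pi$. Under $\nu$ we have $z+v\sim F$ and
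\[
\nu[vv^\T]=\Sigma_F-\nu[\Sigma]\to\Sigma_F-\E_\pi\Sigma.
\]
The limit is positive semidefinite. If it vanishes, then $v\to0$ in probability and $F=F_\pi$.
\end{proof}

Fix a block length $p\in\{1,2\}$. Bold letters denote stacks over times $n,\dots,n+p-1$, with $\boldsymbol\Sigma_n$ block diagonal. Let $\mu_n=\E[\mathbf s_n\,|\,s_l,\ l<n]$, and let $J$ be the covariance of $\mathbf s_n-\mu_n$. A stationary sequence whose spectral density has integrable log-determinant has a nonsingular one-step prediction error \cite{wiener1957}. The spectral density of $s$ is rational and almost everywhere nonsingular, and $\mathbf s_n-\mu_n$ is an invertible transform of $p$ successive prediction errors. Hence $J\succ0$.

\begin{lemma}
\label{lem:limit}
Fix a feasible path and an attack. The following hold almost surely on the event that (T1) and (T2) hold.

(a) For each fixed $\ell\in\Hc$, we have $\avg\zeta_n\ell_n\to0$.

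(b) Every sequence of horizons has a subsequence along which $\avg\Sigma_n\to\bar\Sigma\in\Gamma$, $\avg r_n^{}r_n^\T-R_0\to\hat\Sigma\in\Gamma$, and the empirical distribution of $(\mu_n,\mathbf s_n,\boldsymbol\Sigma_n,\mathbf z_n,\mathbf v_n)$ converges weakly. In the limit, $s\sim\mathcal N(\mu,J)$ given $\mu$. Given $(\mu,s)$, the other variables follow $\mathbb P_s$ for a concealed kernel $\kappa_\mu$, where $\pi$ and $F$ do not depend on $\mu$.

(c) We have $\bar\Sigma\preceq\hat\Sigma$. If $\Gamma$ is unordered, then $\bar\Sigma=\hat\Sigma$, $F=F_\pi$, and the empirical second moments of $\mathbf v_n$ converge to those of the limit.
\end{lemma}

\begin{proof}
Write $\approx$ when a difference tends to zero almost surely on the given event. Fix a rational $t$, and put $f_N=\avg e^{\im t^\T\mathbf r_n}/\E e^{\im t^\T\mathbf d_0}$. We claim that every $\ell\in\Hc$ satisfies
\begin{equation}
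\label{eq:transfer}
\avg e^{\im t^\T(\mathbf s_n+\boldsymbol\zeta_n)+\im\ell_n}\approx f_N\,\E e^{\im t^\T\mathbf s_0+\im\ell}.
\end{equation}
By (\ref{eq:approx}), the set of such $\ell$ is closed, and (T1) extends to every element of $\Hc_e$. Applying (T1) to $\ell+t^\T\mathbf b_0$ proves (\ref{eq:transfer}) for $\ell\in\Hc_e$.

Let $\Pi$ project onto $\Hc_s$. Since $\mathbf s_n+\boldsymbol\zeta_n$ is a function of $(s,z,\vartheta)$, Lemma~\ref{lem:lln} shows that (\ref{eq:transfer}) holds for $\ell$ if and only if it holds for $\Pi\ell$: both sides change by the factor $k_\ell$. It thus suffices to show that $\Pi\Hc_e$ is dense in $\Hc_s$.

An element of $\Hc_s$ orthogonal to $\Pi\Hc_e$ is orthogonal to $\Hc_e$. Write it as a limit of finite filters $\eta_j$ applied to $s$. Its $\Hc_e$ component vanishes, so $\eta_jG\to0$ in $L^2$ of the unit circle. By right-invertibility, $\eta_j\to0$ almost everywhere along a subsequence. Its $\Hc_w$ component, whose transfer function is the $L^2$ limit of $\eta_jC(\lambda I-A)^{-1}$, then vanishes too. This proves the claim.

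Replacing $\ell$ by $\ell-t^\T\mathbf s_0$ in (\ref{eq:transfer}) gives
\begin{equation}
\label{eq:indep}
\avg e^{\im t^\T\boldsymbol\zeta_n+\im\ell_n}\approx f_N\,\E e^{\im\ell}.
\end{equation}
So $\zeta$ is independent of any fixed finite collection from $\Hc$ in every weak limit of the joint empirical distributions. Here and below, countably many test functions suffice, so the exceptional null set does not depend on the subsequence. By (T2), $\avg|\zeta_n|^2$ is bounded. Since $\avg\ell_n^4$ is also bounded, the products $\zeta_n\ell_n$ are uniformly integrable under the empirical distributions. This proves (a).

The same moment bounds give tightness in (b), where we also include $\mathbf d_n$ among the variables. In the limit, $(\mu,s)$ has the law of $(\mu_0,\mathbf s_0)$. It is independent of $(\Sigma,z)$ by Lemma~\ref{lem:lln} with $\Hc'=\{0\}$, and $z\sim\mathcal N(0,\Sigma)$ given $\Sigma$ by the strong law.

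Let $\mathcal F_n$ be generated by $\vartheta$, $\mathbf a_n$, and $(s_l,z_l)$ for $l<n$. Then $\mathbf v_n$ is $\mathcal F_n$-measurable. The law of $\mathbf s_n$ given $\mathcal F_n$ is a Gaussian posterior that depends continuously on $(\mu_n,\mathbf a_n,\boldsymbol\Sigma_n)$ alone. For bounded continuous $f,f'$, the variables
\[
f(\mu_n,\mathbf a_n,\boldsymbol\Sigma_n,\mathbf v_n)\big(f'(\mathbf s_n)-\E[f'(\mathbf s_n)\,|\,\mathcal F_n]\big)
\]
are bounded martingale differences along each residue class modulo $p$, so their average tends to zero. In the limit, $v$ and $s$ are therefore conditionally independent given $(\mu,a,\Sigma)$. This defines $\kappa_\mu$. By (\ref{eq:indep}), $\zeta$ is independent of $(\mu,s)$. Since $J\succ0$, the kernel $\kappa_\mu$ is concealed for almost every $\mu$. This proves (b).

Finally, $\zeta$ is independent of $d$ in the limit. Fatou's lemma applied to $r=d+\zeta$ shows that each diagonal block of $\Sigma_F$ is at most $\hat\Sigma$. By Lemma~\ref{lem:flat}, each is at least $\bar\Sigma$. If $\Gamma$ is unordered, all these matrices agree. Then $\Sigma_F-\E_\pi\Sigma$ is positive semidefinite with zero trace, and so $F=F_\pi$. Equality in Fatou's lemma makes $|r_n|^2$ uniformly integrable along the subsequence. The same then holds for $|v_n|^2=|r_n-d_n-z_n|^2$.
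\end{proof}

Our first consequence concerns control performance. For a stabilizing LTI control law, let $X(\Sigma)$ be the steady-state covariance of $x_n$ in the unattacked loop with $\Sigma_n\equiv\Sigma$.

\begin{theorem}
\label{thm:cost}
Suppose the control law is LTI and the closed loop is Schur stable. For every feasible path and every attack, almost surely on passing (T1)--(T3),
\[
\mathrm{dist}\big(\avg x_n^{}x_n^\T,X(\Gamma)\big)\to0.
\]
If $\Gamma$ is unordered, then $\avg x_n^{}x_n^\T-X(\avg\Sigma_n)\to0$, exactly as without an attack.
\end{theorem}

\begin{proof}
Take a subsequence as in Lemma~\ref{lem:limit}. By part (a), $\zeta$ is empirically uncorrelated with $e$, $w$, and $d$ at every lag. Since $\zeta=r-d$, it has empirical covariance $\hat\Sigma$, and (T3) makes it empirically white. Up to a decaying transient, $x$ is an exponentially stable linear filter of $(e,w,\zeta)$. Truncating this filter shows that $\avg x_n^{}x_n^\T\to X(\hat\Sigma)$. The last claim follows from part (c).
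\end{proof}

\subsection{Known Set of Covariances}

We now turn to the integrity of the measurements themselves, beginning with the uncertainty model of \cite{olfat2020}.

\begin{theorem}
\label{thm:set}
Let $\xi\in[0,\infty]$. If $\Omega$ is unordered, then (T1)--(T3) secures every sensor. If $\Gamma$ is not unordered, then no test secures every sensor. In particular, when $\Gamma=\Omega$, all sensors can be secured if and only if $\Omega$ is unordered.
\end{theorem}

\begin{proof}
Let $\Omega$ be unordered, and take a limit as in Lemma~\ref{lem:limit} with $p=1$. By (\ref{eq:second}), $\E^y[vv^\T]=\bar\Sigma-\E^y\Sigma$. Both matrices on the right lie in the convex set $\Omega$, so they are equal and $v=0$. By Lemma~\ref{lem:limit}(c), $\avg|v_n|^2\to0$ along the subsequence. Since the original sequence of horizons was arbitrary, $\avg|v_n|^2\to0$.

Conversely, let $\Sigma\preceq\Sigma'$ be distinct members of $\Gamma$. On the constant path $\Sigma$, adding independent $\mathcal N(0,\Sigma'-\Sigma)$ noise reproduces the law of the unattacked system on the constant path $\Sigma'$.
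\end{proof}

\subsection{Known Average Covariance}

A set that allows for both good and bad weather is not unordered. The defender may nevertheless know the climate, so that $\Gamma$ is unordered although $\Omega$ is not. The next lemma shows how security then spreads through $\Gc$. It uses a Bregman loss, whose expectation is minimized by the mean \cite{banerjee2005}.

\begin{lemma}
\label{lem:peel}
Let $\pi$ be supported on $\Omega$, and let $\kappa$ be concealed with $F=F_\pi$. Suppose that $v_l=0$ $\M$-almost everywhere for all $l$ in a set $S$. If $i\notin S$ has at most two neighbors outside $S$, then $v_i=0$ $\M$-almost everywhere.
\end{lemma}

\begin{proof}
Let $U$ be the set of those neighbors, and let $O$ be the complement of $\{i\}\cup S\cup U$. Let $\varphi$ denote the standard normal density in any dimension. For $f\in C_c^\infty(\R^U)$, define
\[
g=f(s_U)^2\,\varphi(a_S)\,\varphi(s_O),
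\]
where factors with empty index sets equal one. Fix $R>0$, on which the constants in this proof may depend. Let $\chi$ be the indicator of $[-R,R]$, and put
\[
\beta(x,x')=\int_x^{x'}\!\chi(u)(u-x)\,du,\quad Q=\int_{a_i}^{y_i}\!\chi(u)\,du.
\]
The quantity $\beta(a_i,y_i)$ integrates the distance to $a_i$ over a set of length $|Q|$ on one side of $a_i$. Hence $Q^2\le2\beta(a_i,y_i)$. Also,
\begin{equation}
\label{eq:bregman}
\beta(s_i,y_i)-\beta(s_i,a_i)=\beta(a_i,y_i)+z_iQ.
\end{equation}

We have $\int\beta(x,x+u)\,dx=Ru^2$ and $a_S=s_S+\zeta_S$. Integrating over $s$ at fixed $\zeta$ gives
\[
\textstyle\M[g\,\beta(s_i,y_i)]=R\,\|f\|_{L^2}^2\int\zeta_i^2\,dF.
\]
Integrating at fixed $z$ gives the same value for $\M[g\,\beta(s_i,a_i)]$, because $F=F_\pi$.

If $Q\ne0$, then $|z_i|$ or $|\zeta_i|$ is at least $|s_i|-R$. Both $z$ and $\zeta$ have Gaussian tails, so H\"older's inequality yields, for almost every $s$,
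\begin{equation}
\label{eq:tail}
\E_s\big[(1+|z_i|)\mathbf 1_{Q\ne0}\,\varphi(a_S)\big]\lesssim e^{-c(s_i^2+|s_S|^2)}.
\end{equation}
Since $|Q|\le2R$, all integrals below converge absolutely. By (\ref{eq:bregman}) and Gaussian integration by parts in $z$ at fixed $(a,\Sigma,v)$,
\[
Y:=\M[g\,\beta(a_i,y_i)]=-\M[gz_iQ]=\!\sum_{l\in U\cup O}\!\M[\Sigma_{il}Q\,\partial_{s_l}g].
\]

For $l\in O$ the entry $\Sigma_{il}$ is constant. Split $Q=\int_{s_i}^{y_i}\chi-\int_{s_i}^{a_i}\chi$, and integrate the two terms over $s$ at fixed $\zeta$ and fixed $z$, respectively. Each contains the factor $\int\partial_l\varphi(s_O)\,ds_O=0$. Thus only $l\in U$ contributes. By Cauchy--Schwarz and (\ref{eq:tail}),
\[
Y\lesssim\M[gQ^2]^{1/2}\|\nabla f\|_{L^2}\lesssim Y^{1/2}\|\nabla f\|_{L^2}.
\]
So $Y\lesssim\|\nabla f\|_{L^2}^2$. In dimension at most two, a logarithmic cutoff makes $\|\nabla f\|_{L^2}$ arbitrarily small while keeping $f=1$ on any given ball. Hence $\beta(a_i,y_i)=0$ almost everywhere. Letting $R\to\infty$ gives $v_i=0$.
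\end{proof}

For the converse we construct an attack on the 3-core. Label its vertices $1,\dots,k$, and let $\Lc$ be the space of symmetric $k\times k$ matrices supported on its diagonal and edges. In the next two lemmas, neighbors and degrees refer to the 3-core. For $a\in\R^k$, put $h(a)=(1+|a|^2)^{-1}$, and define $\omega_i(a)\in\Lc$ and $D(a)\in\Lc$ by
\begin{equation}
t^\T\omega_it=h\sum_{l\sim i}(a_it_l^2-a_lt_it_l),\quad D=\sum_i\partial_{a_i}\omega_i.
\end{equation}
Exchanging $i$ and $l$ shows that
\begin{equation}
\label{eq:skew}
\textstyle\sum_it_i\,t^\T\omega_i(a)\,t=0\quad\text{for all }t\text{ and }a.
\end{equation}
Equivalently, the tensor $(\omega_i)_{ll'}$ has zero contraction with every fully symmetric tensor.

\begin{lemma}
\label{lem:field}
There are countably many positive definite $\Lambda_\alpha\in\Lc$ and measurable $f_\alpha:\R^k\to[0,1]$ with $D=\sum_\alpha f_\alpha\Lambda_\alpha$, such that:

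(a) $\sum_\alpha\|\Lambda_\alpha\|^{1/2}<\infty$;

(b) on any ball of radius $S$, at most $O(1+S)$ of the $f_\alpha$ are not identically zero;

(c) for each $y$ there is an $\alpha$ with $\Lambda_\alpha=\lambda I$, $\lambda\asymp h(y)$, and $f_\alpha=1$ on the unit ball about $y$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
t^\T Dt=h\sum_l\deg(l)\,t_l^2-2h^2\!\!\sum_{\text{edges }\{i,l\}}\!\!(a_it_l-a_lt_i)^2.
\]
By Lagrange's identity, the last sum is at most $|a|^2|t|^2$. Every degree is at least three, so $hI\preceq D\preceq khI$.

For each integer $j\ge0$, first take the matrix $4^{-j}I/100$, weighted by the indicator of $\{4^{-j-2}\le h\le4^{-j+1}\}$. These terms give (c), because $h$ changes by a factor of at most four over a unit distance. They sum to at most $hI/2$.

Let $D'$ be what remains of $D$. On the shell $\{4^{-j-1}<h\le4^{-j}\}$, the matrix $4^jD'$ lies in $\{\Lambda\in\Lc:I/8\preceq\Lambda\preceq kI\}$. This compact set is contained in the convex hull of finitely many positive definite members of $\Lc$. Use these matrices, multiplied by $4^{-j}$, with measurable barycentric weights on the shell. Each scale $4^{-j}$ is used a bounded number of times, which gives (a) and (b).
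\end{proof}

The attack combines two operations that do not change the law of the report. The first adds Gaussian noise to a measurement, so that it imitates a measurement with larger covariance. The second makes room for this by shifting measurements in a direction that depends on the covariance. It is invisible because of (\ref{eq:skew}).

\begin{lemma}
\label{lem:attack}
Let $0<\xi\le1$, and let $\Delta$ be uniform on $\mathcal B=\{\Delta\in\Lc:\|\Delta\|\le\xi/2\}$. Pad $\Delta$ with zeros to size $m$, suppose $\Sigma^\circ+\Delta\succ0$ on $\mathcal B$, and let $\pi$ be the law of $\Sigma^\circ+\Delta$. There is a kernel, which reads and changes only the core coordinates $a\in\R^k$, such that $\zeta\sim F_\pi$ under every $\mathbb P_s$ and
\[
\E[v_i^2\,|\,a,\Delta]\gtrsim\xi^2h(a),\qquad i=1,\dots,k,
\]
for almost every $(a,\Delta)$ with $\|\Delta\|\le\xi/8$.
\end{lemma}

\begin{proof}
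Fix $s$ and the coordinates outside the core. Let $\Phi(a,\Delta)$ be the density of $\mathcal N(s,\Sigma^\circ+\Delta)$ as a function of the core coordinates. Let $\gamma_\Lambda$ be the density of $\mathcal N(0,\Lambda)$. For $\Lambda\in\Lc$, positive definite in the second identity, we have
\begin{equation}
\label{eq:heat}
\begin{aligned}
\langle\Lambda,\nabla_\Delta\Phi\rangle&=\tfrac12\langle\Lambda,\nabla_a^2\Phi\rangle,\\
\gamma_\Lambda*\Phi(\cdot,\Delta)&=\Phi(\cdot,\Delta+\Lambda).
\end{aligned}
\end{equation}

\emph{Step 1: Definition of the levels.} Let $\eta\in(0,1)$ be a small constant to be chosen. Until then, implied constants do not depend on $\eta$ or on the level $j\ge0$. Put
\[
\varepsilon_j=\eta\xi^24^{-j},\quad\rho_j=\xi(\tfrac12-2^{-j-2}),\quad\delta_j(a)=\sqrt{\varepsilon_jh(a)}.
\]
Choose a smooth $\psi_j:\Lc\to[0,1]$ that equals one for $\|\Delta\|\le\rho_j$, vanishes for $\|\Delta\|\ge\rho_j+\xi2^{-j-5}$, and satisfies $\|\nabla\psi_j\|\lesssim2^j/\xi$.

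At level $j$, take independent $\tau_\alpha$ uniform on $[0,1]$ and $V_\alpha\sim\mathcal N(0,\varepsilon_j\Lambda_\alpha)$. Set
\[
U=\sum_\alpha\sqrt{\tau_\alpha}\,V_\alpha,\quad T=\varepsilon_j\sum_\alpha\tau_\alpha\Lambda_\alpha,\quad S=\sum_\alpha|V_\alpha|.
\]
For all values of the $\tau_\alpha$ we have $|U|\le S$. By Lemma~\ref{lem:field}(a), a small $\eta$ ensures $\E S\le1/2$ and $\|T\|\le\xi2^{-j-5}$. Let $\E_\alpha^\tau$ denote expectation with $\tau_\alpha$ fixed at $\tau$. Define
\begin{align*}
W_{j\alpha}(y,\Delta)&=\E_\alpha^0[f_\alpha(y+U)\psi_j(\Delta+T)],\\
K_j(y,a,\Delta)&=\textstyle\sum_\alpha\gamma_{\varepsilon_j\Lambda_\alpha}(a-y)\,W_{j\alpha}(y,\Delta+\varepsilon_j\Lambda_\alpha),
\end{align*}
and $W_j=\sum_\alpha W_{j\alpha}$. These describe the added noise.

For the shift, let $\chi$ be a smooth probability density supported in the unit ball, and define
\begin{align*}
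\chi_j(y,a)&=\delta_{j+1}(a)^{-k}\chi\big((y-a)/\delta_{j+1}(a)\big),\\
\Theta_{ji}(a,\Delta)&=\varepsilon_j\E[\omega_i(a+U)\psi_j(\Delta+T)],\\
Z_j(y,a,\Delta)&=\textstyle\sum_i\partial_{a_i}\big(\chi_j\,\mathrm{div}_\Delta\Theta_{ji}\big).
\end{align*}
The functions $W_j,K_j,\Theta_{ji},Z_j$ vanish unless $\|\Delta\|\le\rho_j+\xi2^{-j-4}$, which is less than $\xi/2$.

\emph{Step 2: Each level is invisible.} For every $y$, we claim that
\begin{equation}
\label{eq:neutral}
\iint(K_j-Z_j)\Phi\,da\,d\Delta=\int W_j(y,\Delta)\Phi(y,\Delta)\,d\Delta.
\end{equation}
The $K_j$ term equals the right side, by the second identity in (\ref{eq:heat}) and a translation of $\Delta$. The $Z_j$ term has compact support in $(a,\Delta)$. Integrating it by parts in both variables and using the first identity in (\ref{eq:heat}) gives
\[
\tfrac12\iint\chi_j\sum_{i,l,l'}(\Theta_{ji})_{ll'}\,\partial_{a_i}\partial_{a_l}\partial_{a_{l'}}\Phi\,da\,d\Delta,
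\]
which vanishes by (\ref{eq:skew}).

\emph{Step 3: Each level conserves probability.} For almost every $(a,\Delta)$, we claim that
\begin{equation}
\label{eq:mass}
\int(K_j-Z_j)\,dy=W_j(a,\Delta)\lesssim1.
\end{equation}
Put $H_\alpha^\tau(a,\Delta)=\E_\alpha^\tau[f_\alpha(a+U)\psi_j(\Delta+T)]$. Then $W_j=\sum_\alpha H_\alpha^0$ and $\int K_j\,dy=\sum_\alpha H_\alpha^1$. Both sums are $O(1+\E S)$ by Lemma~\ref{lem:field}(b). In the sense of distributions,
\[
\partial_\tau H_\alpha^\tau=\varepsilon_j\big\langle\Lambda_\alpha,(\nabla_\Delta+\tfrac12\nabla_a^2)H_\alpha^\tau\big\rangle.
\]
Integrating over $\tau\in[0,1]$ turns $\E_\alpha^\tau$ into $\E$, which is the same for every $\alpha$. We can therefore sum over $\alpha$ using $\sum_\alpha f_\alpha\Lambda_\alpha=D$. With $\Xi=\varepsilon_j\E[D(a+U)\psi_j(\Delta+T)]=\sum_i\partial_{a_i}\Theta_{ji}$, this gives
\[
\int K_j\,dy-W_j=\mathrm{div}_\Delta\Xi+\tfrac12\sum_{l,l'}\partial_{a_l}\partial_{a_{l'}}\Xi_{ll'}.
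\]
The last sum vanishes by (\ref{eq:skew}). Since $\int\chi_j\,dy=1$, we have $\mathrm{div}_\Delta\Xi=\int Z_j\,dy$. This proves (\ref{eq:mass}).

\emph{Step 4: Each signed term is dominated by the next level.} Suppose $|y-a|\le\delta_j(a)$ and $\|\Delta\|\le\rho_j-\xi2^{-j-5}$. Then $h(y)\asymp h(a)$. The index $\alpha$ from Lemma~\ref{lem:field}(c) satisfies $W_{j\alpha}(y,\Delta+\varepsilon_j\Lambda_\alpha)\ge\mathbb P(S\le1)\ge1/2$. Hence
\begin{equation}
\label{eq:lower}
K_j(y,a,\Delta)\gtrsim\delta_j(a)^{-k}.
\end{equation}
On the other hand, $\|\omega_i\|+\|\nabla\omega_i\|\lesssim\sqrt h$ and $\sqrt{h(a+U)}\le(1+S)\sqrt{h(a)}$. Also $|\chi_j|+|\nabla_a\chi_j|\lesssim\delta_{j+1}^{-k-1}$, because $\delta_{j+1}$ and $|\nabla\delta_{j+1}|$ are at most one. Thus
\[
|Z_j|\lesssim\varepsilon_j\frac{2^j}{\xi}\sqrt{h(a)}\;\delta_{j+1}(a)^{-k-1}=2\sqrt\eta\;\delta_{j+1}(a)^{-k}.
\]
The support of $Z_j$ lies in the region where (\ref{eq:lower}) holds at level $j+1$. Fix $\eta$ so small that $|Z_j|\le K_{j+1}/2$ for all $j$.

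\emph{Step 5: The kernel.} By (\ref{eq:mass}), there is a constant $c_0>0$ with $W:=c_0\sum_j2^{-j}W_j\le1$. Step 4 gives
\[
\textstyle K:=c_0\sum_j2^{-j}(K_j-Z_j)\ge c_0K_0\ge0.
\]
The bounds $\int K_j\,dy\lesssim1$, $W_j\lesssim1$, and $|Z_j|\le K_{j+1}/2$ show that the series converges absolutely almost everywhere, and that (\ref{eq:neutral}) and (\ref{eq:mass}) can be summed over $j$. In particular, $\int K\,dy=W$ almost everywhere.

Given $(a,\Delta)$, the attacker reports $y$ with density $K(y,a,\Delta)$, and reports $a$ with the remaining probability $1-W(a,\Delta)$. On the exceptional null set it reports $a$. By (\ref{eq:neutral}), the density of the report, multiplied by the volume of $\mathcal B$, is
\begin{multline*}
\iint K\Phi\,da\,d\Delta+\int_{\mathcal B}\big(1-W(y,\Delta)\big)\Phi(y,\Delta)\,d\Delta\\
=\int_{\mathcal B}\Phi(y,\Delta)\,d\Delta.
\end{multline*}
So the report has the law of the true measurement for every $s$. Finally, (\ref{eq:lower}) with $j=0$ gives $\E[v_i^2\,|\,a,\Delta]\gtrsim\delta_0(a)^2$ when $\|\Delta\|\le\xi/8$.
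\end{proof}

\begin{theorem}
\label{thm:core}
Suppose $\Gamma$ is unordered.

(a) For every $\xi\in[0,\infty]$, the test (T1)--(T3) secures every sensor outside the 3-core of $\Gc$.

(b) If the uncertainty is full and $\xi>0$, then no test secures any sensor in the 3-core. For every test there are a feasible path and an attack that passes almost surely and satisfies $\lim\avg v_{n,i}^2\gtrsim\min\{\xi,1\}^2$ for every core sensor $i$.
\end{theorem}

\begin{proof}
For (a), take a limit as in Lemma~\ref{lem:limit} with $p=1$. Apply Lemma~\ref{lem:peel} to $\kappa_\mu$, treating the vertices in the order in which they are deleted from $\Gc$. This shows that $v_i=0$ in the limit for every $i$ outside the 3-core. Lemma~\ref{lem:limit}(c) then gives $\avg v_{n,i}^2\to0$.

For (b), put $\xi'=\min\{\xi,\xi_0,1\}$. Draw the $\Sigma_n$ independently from the law $\pi$ of Lemma~\ref{lem:attack} with parameter $\xi'$. This path is almost surely feasible, with average $\Sigma^\circ$. At each time, apply the kernel of that lemma to $(a_n,\Sigma_n)$ using fresh randomness.

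Given $(e,w)$, the $\zeta_n$ are independent with law $F_\pi$, and so are the $z_n$. Thus $(e,w,\zeta)$ and $(e,w,z)$ have the same law. The attacked and unattacked records therefore have the same law, and the attack passes almost surely. By the ergodic theorem, $\avg v_{n,i}^2\to\E v_{0,i}^2\gtrsim\xi'^2$. By Fubini's theorem, both conclusions hold for almost every fixed path.
\end{proof}

\begin{remark}
The attack succeeds even if the defender knows the entire law of the covariance process. Consistent with Theorem~\ref{thm:cost}, it leaves the unconditional law of the state unchanged. It does, however, bias the measurements conditionally on the covariance. Indeed, if $\E_s[v\,|\,\Sigma]$ vanished identically, then Gaussian integration by parts would give $\E_s[z^\T v]=0$, and $\E_s|\zeta|^2=\E_s|z|^2$ would force $v=0$.
\end{remark}

\begin{remark}
In the fairness language of \cite{olfat2020}, the covariance is a protected attribute. If $\Gamma$ is unordered and the 3-core is empty, then our test accepts every unattacked system and rejects every attack of positive power, on all feasible paths. It thus has equalized odds. In case (b), the attacker can treat different values of the attribute differently, and no test that is blind to the attribute can notice.
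\end{remark}

\subsection{Slowly Varying Covariance}

Slow variation does not restore zero power on the 3-core, but it does limit the attack. The reason is that the previous residual carries information about the current covariance.

\begin{theorem}
\label{thm:rate}
Suppose $\Gamma$ is unordered and $0<\xi\le1/2$. Then (T1)--(T3) guarantees power $O(\xi^2\log^{m-1}(1/\xi))$. If also the uncertainty is full and the 3-core is nonempty, then
\[
\xi^2\lesssim P^*(\xi)\lesssim\xi^2\log^{m-1}(1/\xi).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:core}(b). For the upper bound, take a limit as in Lemma~\ref{lem:limit} with $p=2$, and fix $\mu$. Write $v=(v',v'')$ and $\Sigma=\mathrm{blkdiag}\{\Sigma',\Sigma''\}$, so that $\|\Sigma'-\Sigma''\|\le\xi$. Put $q=\tr\Sigma-\E_\pi\tr\Sigma$, which is bounded.

The law $F=F_\pi$ is symmetric and has Gaussian tails. Its first and third moments vanish, so Lemma~\ref{lem:flat} gives $\E^yv=0$ and
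\[
\E^y[v'(|v''|^2+\tr\Sigma'')]=\E^y[v''(|v'|^2+\tr\Sigma')]=0.
\]
Since $|\tr\Sigma'-\tr\Sigma''|\lesssim\xi$, it follows that
\begin{equation}
\label{eq:flux}
|\E^y[vq]|\lesssim\xi\,\E^y|v|+\E^y|v|^3.
\end{equation}
Also $\E^y|v|^2=-\E^yq$ by (\ref{eq:second}). Jensen's inequality gives $\E^ye^{c|v|^2}\le\int e^{c|\zeta|^2}dF\lesssim1$.

For $R\ge1$, let $g(y)=\exp\big(-(1+|y-\mu|^2/R^2)^{1/2}\big)$. Then $|\nabla g|\le g/R$, $\|\nabla^2g\|\lesssim g/R^2$, and $g(y-u)\le g(y)e^{|u|/R}$. Because $(a,\Sigma)$ has a product distribution, $\M[g(a)q]=0$. Therefore
\[
\M[g(y)|v|^2]=\M\big[(g(y-v)-g(y))\,q\big].
\]
Let $\nu$ be the probability measure $g(y)\M/\!\int g$, and put $Y=\nu[|v|^2]$. Taylor's theorem and (\ref{eq:flux}) yield
\[
Y\lesssim\frac{\xi\sqrt Y}{R}+\nu\Big[|v|^2\Big(\frac{|v|}{R}+\frac{e^{|v|/R}}{R^2}\Big)\Big].
\]
Choose a small constant $c_1$, and let $R^2$ be a large constant multiple of $\log(1/\xi)$. The part of the last term with $|v|\le c_1R$ can be absorbed into the left side. The remaining part is $O(e^{-cR^2})=O(\xi^4)$. Hence $Y\lesssim\xi^2/R^2$. The same split gives $\nu[|v|^2e^{|v|/R}]\lesssim\xi^2/R^2$.

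In the limit law, $a\sim\mathcal N(\mu,J+\Sigma)$ given $(\mu,\Sigma)$. This density is at most a constant times $g(a)\le g(y)e^{|v|/R}$. Since $\int g\asymp R^{2m}$, we obtain
\[
\E[|v|^2\,|\,\mu]\lesssim R^{2m}\,\nu[|v|^2e^{|v|/R}]\lesssim\xi^2R^{2m-2}.
\]
This bound is uniform in $\mu$, and Lemma~\ref{lem:limit}(c) completes the proof.
\end{proof}

\begin{remark}
The test does not depend on $\xi$, and a feasible constant path is feasible for every $\xi>0$. So when $\xi=0$ and $\Gamma$ is unordered, all sensors are secured whatever the graph. The obstruction on the 3-core is caused by time variation.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Second-Moment Tests}

Condition (T1) cannot be replaced by correlations, even for one sensor. Take $A=0$, $B=C=\Sigma_E=1$, $\Sigma_W=0$, and no feedback, so that $a_n=e_{n-1}+z_n$. Let the $\Sigma_n$ be i.i.d.\ and nonconstant, with known mean $\bar\Sigma$. Let $H$ be the harmonic mean of $1+\Sigma_n$. The attacker reports
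\[
y_n=\frac{H}{1+\Sigma_n}\,a_n+\eta_n,
\]
with independent $\eta_n\sim\mathcal N(0,1+\bar\Sigma-H)$. Then $\E[y_ne_{n-1}]=1$ and $\E y_n^2=1+\bar\Sigma$. All long-run second moments of $(e,y)$, at all lags, equal their unattacked values. Yet the attack has power $2(1+\bar\Sigma-H)>0$. By Theorem~\ref{thm:core}(a), our test rejects it.

\subsection{Sensor Layouts}

Suppose that the average covariance is known, the uncertainty is full, and $\xi>0$. Any number of sensors can be secured if $\Gc$ is a forest, a ring, or a planar rectangular grid, because these graphs have empty 3-cores. No sensor can be secured if $\Gc$ is the graph of a cube, or a complete graph on at least four vertices. A single edge can decide the matter. All four sensors on a ring with one diagonal can be secured, while none can be once the second diagonal is added.

\section{Conclusion}

For stable right-invertible LTI systems with Gaussian noise, we determined when the zero-power guarantee of dynamic watermarking survives an unobserved time-varying measurement covariance. A known compact convex set of covariances suffices exactly when it is unordered. Under full uncertainty with a positive rate of change, a known average secures exactly the sensors outside the 3-core. The undetectable power on a nonempty core is then quadratic in the rate of change, up to a logarithmic factor.

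Our guarantees are asymptotic, and they do not cover marginally stable plants or plants with more sensors than actuators, such as the vehicle model in \cite{olfat2020}. Treating those systems, obtaining finite-sample bounds, and deciding whether the logarithm in Theorem~\ref{thm:rate} is needed remain open.

\end{document}
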